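\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MMSE}{MMSE}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the All-or-Nothing Phenomenon\\ in Sparse Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal is chosen uniformly from $M$ unit vectors and observed in Gaussian noise. Niles-Weed and Zadik proved that if the vectors satisfy a near-orthogonality condition, then the minimum mean squared error drops from $1$ to $0$ at signal-to-noise ratio $2\log M$. They deduced that sparse tensor PCA has this \emph{all-or-nothing} transition at every sublinear sparsity. We prove both theorems, under the original hypotheses, from the Gaussian moment generating function and one application of Jensen's inequality. The argument gives the two phases together, with an explicit error bound in every dimension. It needs no conditioning or truncation, no I-MMSE relation, and no Fano inequality.
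\end{abstract}

\section{Introduction}

How strong must a signal be before it can be estimated from a noisy observation? In many high-dimensional models, the best achievable accuracy improves gradually once the signal-to-noise ratio (SNR) passes a threshold. Sparse models often have no such intermediate regime. Slightly below the threshold every estimator is asymptotically uncorrelated with the signal, and slightly above it the error tends to zero. This is called the \emph{all-or-nothing phenomenon}.

The phenomenon was first found in sparse linear regression \cite{GZ17,RXZ19}, and then in sparse matrix PCA for a range of sparsity levels \cite{BMR20}. Niles-Weed and Zadik \cite{NWZ20} gave a general sufficient condition for it in Gaussian noise. For a prior that is uniform on $M$ unit vectors, it is enough that two independent draws have inner product at least $t$ with probability at most $M^{-2t/(1+t)+o(1)}$, for each $t\in[0,1]$. This covers sparse tensor PCA at all sublinear sparsities. Their proof estimates a Kullback--Leibler divergence by the conditional second moment method, and then recovers the estimation error by differentiating in the SNR. We show that the error can be bounded directly.

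\subsection{Contribution}

Our starting point is an exact identity. If two signals have inner product $t\ge0$, then the product of their likelihood ratios, raised to the power $1/(1+t)$, has mean one under pure noise, whatever the SNR. We apply this to the true signal and a sample from the posterior.

\begin{itemize}
\item We obtain one inequality (Proposition~\ref{prop:key}) that bounds the error on both sides of the threshold (Theorem~\ref{thm:bound}).
\item We deduce the general theorem of \cite{NWZ20} and its application to sparse tensor PCA, both at full strength (Theorems~\ref{thm:main} and~\ref{thm:sparse}).
\end{itemize}

These proofs occupy Sections~\ref{sec:bound} and~\ref{sec:moment} and rely on no cited result. The appendix contains two supplements that they do not use. One is the corresponding bound for the maximum likelihood estimator. The other, included for completeness, is the divergence criterion that \cite{NWZ20} use as an intermediate step.

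\subsection{Comparison with previous work}

\paragraph{\cite{NWZ20} and \cite{CPSB21}}
The original proof, which builds on \cite{BMVVX18,PWB20}, has four stages. It conditions on a typical event, estimates a truncated bivariate Gaussian integral in three ranges of the overlap, removes the conditioning with the help of a maximal inequality, and passes from divergence to error through the I-MMSE relation and convexity. Corinzia et al.\ \cite{CPSB21} follow the same route to obtain rates of convergence. Section~\ref{sec:bound} replaces all four stages. We keep two elementary steps from \cite{NWZ20}: the lower bound~\eqref{eq:lower} and the division of the overlap into finitely many intervals. In the application, a one-line moment bound replaces their hypergeometric tail estimate.

\paragraph{\cite{NWZ21}, \cite{HL26} and \cite{YZ26}}
A second strategy proves recovery above the threshold first, and derives failure below it from an area argument. It was developed for noiseless discrete channels in \cite{NWZ21}. Hou and Liu \cite{HL26} use it for hidden sparse graphs with Gaussian weights, under hypotheses that differ from those considered here. They combine a union bound for the maximum likelihood estimator, Fano's inequality and the I-MMSE relation. Our argument works at a single SNR and uses none of these three steps. Yu and Zadik \cite[Appendix~A]{YZ26} obtain a tight bound on the critical window for certain sparse tensor PCA models. Our bound~\eqref{eq:window} holds for all values of the parameters, but we do not claim that it improves on theirs.

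\paragraph{\cite{Cha08} and \cite{MNSZ22,MNSSZ23}}
Apart from the treatment of negative overlaps, the quantity $A$ in~\eqref{eq:A} is the one Chatterjee \cite[Theorem~1.11]{Cha08} uses to study maxima of Gaussian fields. Drawing a posterior sample and bounding its normalizing constant from below is the idea of the planting trick \cite{ACO08}, which Mossel et al.\ \cite{MNSZ22,MNSSZ23} combine with truncated second moments. Fractional powers of likelihoods are classical in coding theory \cite{Gal65}, and our use of Jensen's inequality is the easy half of the Donsker--Varadhan variational formula. To our knowledge, what is new is the choice of the variable~\eqref{eq:W} and the inequality that results from it.

\section{Main Results}

\subsection{General framework: the Gaussian additive model}

Let $\mathrm P$ be the uniform distribution on a set $S$ of $M$ unit vectors in $\RR^N$. For an SNR $\lambda\ge0$, we observe
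\[
\bY=\sqrt\lambda\,\bX+\bZ,
\]
where $\bX\sim\mathrm P$ and $\bZ\sim\mathcal N(0,I_N)$ are independent. Let $D(\lambda)$ be the Kullback--Leibler divergence of the law of $\bY$ with respect to the law of $\bZ$, and put
\[
\MMSE(\lambda)=\E\|\bX-\E[\bX\mid\bY]\|^2\in[0,1],\qquad \lambda_c=2\log M .
\]
Asymptotic statements refer to a sequence of priors $\mathrm P=\mathrm P_N$ with $M\to\infty$, and we usually omit the index. The sequence has the \emph{all-or-nothing phenomenon at $\lambda_N$} if $\MMSE(\beta\lambda_N)$ tends to $1$ for each fixed $\beta\in[0,1)$ and to $0$ for each fixed $\beta>1$.

For $t\in[-1,1]$, write $t_+=\max\{t,0\}$, and define
\begin{equation}\label{eq:A}
h(t)=\frac{2t_+}{1+t_+}\in[0,1],\qquad A=\frac1{M^2}\sum_{x,x'\in S}M^{h(\ip{x}{x'})}\ge1 .
\end{equation}
The number $A$ is small when $S$ is nearly orthogonal. For an orthonormal set, $A\le2$. Since $h(t)$ is the harmonic mean of $t$ and $1$ when $t>0$, and vanishes otherwise,
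\begin{equation}\label{eq:means}
t\le h(t)\le\frac{1+t}2\qquad\text{and}\qquad h(t)\le\sqrt{|t|}\qquad\text{for all }t\in[-1,1].
\end{equation}

\subsection{Main results: one bound for both phases}

Our first result holds for every set $S$.

\begin{theorem}\label{thm:bound}
For every $\lambda\ge0$ with $\lambda\ne\lambda_c$,
\[
\bigl|\MMSE(\lambda)-\one\{\lambda<\lambda_c\}\bigr|\le\frac{4\log A+2\sqrt\lambda}{|\lambda-\lambda_c|}.
\]
In particular, if $\log A=o(\log M)$, then the all-or-nothing phenomenon holds at $\lambda_c$.
\end{theorem}

The near-orthogonality condition of \cite{NWZ20} implies $\log A=o(\log M)$, so their general theorem follows. In their terminology, condition~\eqref{eq:overlap} below says that the prior has an overlap rate function $r$ with $r(t)\ge 2t/(1+t)$ on $[0,1]$.

\begin{theorem}[{\cite[Theorem~2]{NWZ20}}]\label{thm:main}
Suppose that for every $t\in[0,1]$,
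\begin{equation}\label{eq:overlap}
\limsup_{N\to\infty}\frac{\log\mathrm P^{\otimes2}[\ip{x}{x'}\ge t]}{\log M}\le-\frac{2t}{1+t}.
\end{equation}
Then the all-or-nothing phenomenon holds at $\lambda_c=2\log M$.
\end{theorem}

\subsection{Application: sparse tensor PCA}

Let $1\le k\le p$ and $d\ge2$. The \emph{Bernoulli prior} draws $\bx\in\RR^p$ by choosing a support of size $k$ uniformly at random and setting the entries on it to $1/\sqrt k$. The \emph{Bernoulli--Rademacher prior} also multiplies these entries by independent uniform signs. Sparse tensor PCA is the Gaussian additive model with $\bX=\bx^{\otimes d}$ and $N=p^d$.

\begin{theorem}[{\cite[Theorem~3]{NWZ20}}]\label{thm:sparse}
Let $d\ge2$, $p\to\infty$ and $k=o(p)$, and fix $\beta\ge0$. Under either prior, the observation
\[
\bY=\beta\sqrt{2k\log(p/k)}\;\bx^{\otimes d}+\bZ
\]
satisfies
\[
\E\bigl\|\bx^{\otimes d}-\E[\bx^{\otimes d}\mid\bY]\bigr\|^2\longrightarrow
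\begin{cases}1&\text{if }\beta<1,\\0&\text{if }\beta>1.\end{cases}
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:bound}: A fractional moment}\label{sec:bound}

Fix $\lambda\ge0$. With respect to the law of $\bZ$, the density of $\bY$ given $\bX=x$ and the unconditional density of $\bY$ are
\[
L_x(y)=\exp\Bigl(\sqrt\lambda\,\ip{x}{y}-\frac\lambda2\Bigr)\qquad\text{and}\qquad L(y)=\frac1M\sum_{x\in S}L_x(y).
\]
The following computation explains the function $h$.

\begin{lemma}\label{lem:gauss}
If $x,x'\in S$ and $t=\ip{x}{x'}$, then $\E\bigl[(L_x(\bZ)L_{x'}(\bZ))^{1-h(t)/2}\bigr]\le1$.
\end{lemma}

\begin{proof}
Put $s=1-h(t)/2=1/(1+t_+)$. Since $\ip{x+x'}{\bZ}$ is a centered Gaussian of variance $2(1+t)$, the expectation equals $\exp(\lambda s^2(1+t)-\lambda s)$. This is at most $1$ because $s(1+t)\le1$.
\end{proof}

Given $\bY$, draw $\bX'$ from the posterior, independently of $\bX$. By Bayes' rule, it equals $x'$ with probability $L_{x'}(\bY)/(ML(\bY))$. Hence, for every $f\ge0$,
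\begin{equation}\label{eq:bayes}
\E f(\bX,\bX',\bY)=\frac1{M^2}\sum_{x,x'\in S}\E\left[f(x,x',\bZ)\,\frac{L_x(\bZ)L_{x'}(\bZ)}{L(\bZ)}\right].
\end{equation}
By symmetry, $(\bX',\bY)$ has the same law as $(\bX,\bY)$; this is the Nishimori identity. So each of $g=\ip{\bX}{\bY}-\sqrt\lambda$ and $g'=\ip{\bX'}{\bY}-\sqrt\lambda$ is a standard Gaussian, and
\begin{equation}\label{eq:g}
\log L_{\bX}(\bY)=\frac\lambda2+\sqrt\lambda\,g,\qquad \log L_{\bX'}(\bY)=\frac\lambda2+\sqrt\lambda\,g'.
\end{equation}
We will not need the joint law of $g$ and $g'$.

\begin{proposition}\label{prop:key}
Let $H=h(\ip{\bX}{\bX'})$. Then
\[
2D(\lambda)-(\lambda-\lambda_c)\,\E H\le2\log A+\sqrt\lambda .
\]
\end{proposition}

\begin{proof}
Consider the positive random variable
\begin{equation}\label{eq:W}
W=L(\bY)\left(\frac{M}{\sqrt{L_{\bX}(\bY)L_{\bX'}(\bY)}}\right)^{H}.
\end{equation}
When we compute its mean by~\eqref{eq:bayes}, the factor $L$ cancels, and Lemma~\ref{lem:gauss} gives
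\[
\E W=\frac1{M^2}\sum_{x,x'\in S}M^{h(\ip{x}{x'})}\,\E\Bigl[\bigl(L_x(\bZ)L_{x'}(\bZ)\bigr)^{1-h(\ip{x}{x'})/2}\Bigr]\le A .
\]
By definition $D(\lambda)=\E\log L(\bY)$, so Jensen's inequality and~\eqref{eq:g} yield
\[
2\log A\ge2\,\E\log W=2D(\lambda)-(\lambda-\lambda_c)\,\E H-\sqrt\lambda\;\E[H(g+g')].
\]
Finally, $0\le H\le1$ implies $\E[H(g+g')]\le\E g_++\E g'_+=\E|g|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Since $\bX$ and $\bX'$ are independent and identically distributed given $\bY$, we have $\MMSE(\lambda)=1-\E\|\E[\bX\mid\bY]\|^2=1-\E\ip{\bX}{\bX'}$. By~\eqref{eq:means},
\begin{equation}\label{eq:mmse}
1-\MMSE(\lambda)\le\E H\qquad\text{and}\qquad\MMSE(\lambda)\le2(1-\E H).
\end{equation}
Divergences are nonnegative, and $L(\bY)\ge L_{\bX}(\bY)/M$. With~\eqref{eq:g}, these two facts give
\begin{equation}\label{eq:lower}
2D(\lambda)\ge0\qquad\text{and}\qquad2D(\lambda)\ge\lambda-\lambda_c .
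\end{equation}
Substituting each in turn into Proposition~\ref{prop:key}, we obtain
\[
(\lambda_c-\lambda)\,\E H\le2\log A+\sqrt\lambda
\qquad\text{and}\qquad
(\lambda-\lambda_c)(1-\E H)\le2\log A+\sqrt\lambda .
\]
By~\eqref{eq:mmse}, the first inequality proves the bound for $\lambda<\lambda_c$, and the second proves it for $\lambda>\lambda_c$. If $\log A=o(\log M)$ and $\lambda=\beta\lambda_c$ with $\beta\ne1$ fixed, the bound tends to zero.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}}\label{sec:moment}

It remains to bound $A$, which depends only on the prior.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $h$ vanishes on $[-1,0]$ and is an increasing bijection of $[0,1]$. So~\eqref{eq:overlap} gives $\mathrm P^{\otimes2}[h(\ip{x}{x'})\ge u]\le M^{-u+o(1)}$ for each fixed $u\in(0,1]$, and the same bound is trivial for $u=0$. For any fixed integer $n\ge1$,
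\[
A\le\sum_{j=0}^{n-1}M^{(j+1)/n}\;\mathrm P^{\otimes2}\bigl[h(\ip{x}{x'})\ge j/n\bigr]\le nM^{1/n+o(1)} .
\]
As $n$ is arbitrary, $\log A=o(\log M)$, and Theorem~\ref{thm:bound} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
On the support of the prior, the map $\bx\mapsto\bx^{\otimes d}$ is exactly two-to-one in the Bernoulli--Rademacher case with $d$ even, and one-to-one otherwise. Thus $\bx^{\otimes d}$ is uniform on $M$ unit vectors, where
\begin{equation}\label{eq:count}
(p/k)^k\le\binom pk\le M\le2^k\binom pk\le z^k,\qquad z=2ep/k .
\end{equation}
Let $\bx,\bx'$ be independent draws from the prior, with supports $T,T'$. By~\eqref{eq:means} and $d\ge2$,
\[
h\bigl(\ip{\bx^{\otimes d}}{(\bx')^{\otimes d}}\bigr)\le|\ip{\bx}{\bx'}|^{d/2}\le|T\cap T'|/k .
\]
A fixed set $U$ is contained in $T'$ with probability at most $(k/p)^{|U|}$. Therefore
\[
A\le\E z^{|T\cap T'|}\le\E\sum_{U\subseteq T}z^{|U|}\one\{U\subseteq T'\}\le(1+zk/p)^k=(1+2e)^k\le e^{2k}.
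\]
Theorem~\ref{thm:bound} now gives, for all $k\le p$, $d\ge2$ and $\lambda\ne\lambda_c$,
\begin{equation}\label{eq:window}
\bigl|\MMSE(\lambda)-\one\{\lambda<\lambda_c\}\bigr|\le\frac{8k+2\sqrt\lambda}{|\lambda-\lambda_c|}.
\end{equation}
If $k=o(p)$, then~\eqref{eq:count} shows that $\lambda_c\sim2k\log(p/k)$, so $\lambda_c\to\infty$ and $k=o(\lambda_c)$. The SNR in the theorem is $\lambda=(\beta^2+o(1))\lambda_c$. For $\beta\ne1$, the right side of~\eqref{eq:window} tends to zero.
\end{proof}

\section{Conclusion}

The two phases of the all-or-nothing phenomenon come from the two elementary lower bounds~\eqref{eq:lower} on the divergence. Proposition~\ref{prop:key} turns the first into ``nothing'' and the second into ``all'', and the threshold $2\log M$ is the point where the two bounds cross. The function $2t/(1+t)$ arises from the exponent at which a product of two likelihood ratios has mean one.

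The proof uses the Gaussian distribution in two places: in Lemma~\ref{lem:gauss}, and in bounding the fluctuations of the log-likelihood of the true signal. Both quantities make sense for other noise models. It would be interesting to know whether the same argument gives sharp thresholds for sparse regression or group testing.

\appendix
\section{Additional results}

Neither result in this appendix is used in the proofs above.

\subsection{The maximum likelihood estimator}

Niles-Weed and Zadik conjectured that the maximum likelihood estimator has the same transition. A weak form, for the probability of error and very small $k$, is proved in \cite{CPSB21}. Lemma~\ref{lem:gauss} gives the transition for the expected overlap whenever $\log A=o(\log M)$, and hence in the settings of Theorems~\ref{thm:main} and~\ref{thm:sparse}.

\begin{proposition}
Let $\widehat\bX=\widehat\bX(\bY)$ maximize $L_x(\bY)$ over $x\in S$, and let $\delta$ be the right side of the bound in Theorem~\ref{thm:bound}. Then $|\E\ip{\bX}{\widehat\bX}|\le\sqrt\delta$ if $\lambda<\lambda_c$, and $\E\ip{\bX}{\widehat\bX}\ge1-\delta$ if $\lambda>\lambda_c$.
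\end{proposition}

\begin{proof}
By Cauchy--Schwarz, $|\E\ip{\bX}{\widehat\bX}|=|\E\ip{\E[\bX\mid\bY]}{\widehat\bX}|\le\sqrt{1-\MMSE(\lambda)}$, so the first claim follows from Theorem~\ref{thm:bound}. For the second, put $\widehat H=h(\ip{\bX}{\widehat\bX})$. Since $\widehat\bX(y)=x'$ implies $L_x(y)^2\le L_x(y)L_{x'}(y)$, Lemma~\ref{lem:gauss} gives
\[
\E\Bigl[\bigl(L_{\bX}(\bY)/M\bigr)^{1-\widehat H}\Bigr]
=\frac1{M^2}\sum_{x,x'\in S}M^{h(\ip{x}{x'})}\,\E\Bigl[L_x(\bZ)^{2-h(\ip{x}{x'})}\one\{\widehat\bX(\bZ)=x'\}\Bigr]\le A .
\]
Jensen's inequality and~\eqref{eq:g} yield
\[
(\lambda-\lambda_c)(1-\E\widehat H)\le2\log A-2\sqrt\lambda\,\E[(1-\widehat H)g]\le2\log A+\sqrt\lambda .
\]
The claim follows because $1-\ip{\bX}{\widehat\bX}\le2(1-\widehat H)$ by~\eqref{eq:means}.
\end{proof}

\subsection{The divergence criterion}

At $\lambda=\lambda_c$, Proposition~\ref{prop:key} reads $D(\lambda_c)\le\log A+\sqrt{\lambda_c}/2$. Under~\eqref{eq:overlap}, this is the estimate $D(\lambda_c)=o(\log M)$ that \cite{NWZ20} obtain by the conditional second moment method. They combine it with the following criterion. The proof below is a condensed version of their argument, and we claim no new idea in it.

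\begin{theorem}[{\cite[Theorem~1]{NWZ20}}]
Let $q_t=\mathrm P^{\otimes2}[\ip{x}{x'}\ge t]$, and assume that
\[
\lim_{t\uparrow1}\,\limsup_{N\to\infty}\frac{\log q_t}{\log M}\le-1 .
\]
Then the all-or-nothing phenomenon holds at some sequence $\lambda_N$ if and only if $D(\lambda_c)=o(\log M)$. In that case it holds at $\lambda_c$.
\end{theorem}

\begin{proof}
The mutual information of $\bX$ and $\bY$ is $I(\lambda)=\E\log(L_{\bX}(\bY)/L(\bY))=\lambda/2-D(\lambda)$. The I-MMSE relation \cite[Theorem~2]{GSV05} states that $I'(\lambda)=\MMSE(\lambda)/2$ for any signal with finite second moment. Together with~\eqref{eq:lower}, it gives
\begin{equation}\label{eq:area}
\int_0^\lambda\MMSE(u)\,du=2I(\lambda)=\lambda-2D(\lambda)\le\lambda_c\qquad\text{for all }\lambda\ge0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:tails}
\int_{\lambda_c}^\infty\MMSE(u)\,du\le\int_0^{\lambda_c}\bigl(1-\MMSE(u)\bigr)\,du=2D(\lambda_c).
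\end{equation}
The MMSE is nonincreasing, since an observation at a lower SNR can be simulated by adding noise and rescaling. So~\eqref{eq:tails} implies $|\MMSE(\lambda)-\one\{\lambda<\lambda_c\}|\le2D(\lambda_c)/|\lambda-\lambda_c|$. If $D(\lambda_c)=o(\log M)$, the phenomenon therefore holds at $\lambda_c$.

Conversely, suppose that it holds at $\lambda_N$, and work at SNR $\lambda=2\lambda_N$. By~\eqref{eq:area} and dominated convergence, $2I(\lambda)\sim\lambda_N$. Fix $t<1$, and let $B=\one\{\ip{\bX}{\bX'}\ge t\}$, where $\bX'$ is the posterior sample. Markov's inequality gives $1-\E B\le\MMSE(\lambda)/(1-t)\to0$. By~\eqref{eq:bayes},
\[
\E\left[q_t^{-B}\,\frac{L(\bY)}{L_{\bX}(\bY)}\right]=1+(1-q_t)\le2,
\]
so Jensen's inequality gives the Fano bound $I(\lambda)\ge\E B\cdot\log(1/q_t)-\log2$. Letting $N\to\infty$ and then $t\uparrow1$, we obtain $\liminf 2I(\lambda)/\lambda_c\ge1$. Since $2I(\lambda)\le\lambda_c$, it follows that $\lambda_N\sim\lambda_c$. By monotonicity of the MMSE, the phenomenon also holds at $\lambda_c$. The equality in~\eqref{eq:tails} and dominated convergence then give $D(\lambda_c)=o(\log M)$.
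\end{proof}

\end{document}
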